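# Normalization Squares the Noisy-Payoff Complexity of Monotone and Minty Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jointly convex generalized Nash equilibrium problem (GNEP) is usually solved by driving the Nikaido–Isoda gap to zero, which yields a normalized equilibrium. We determine how many noisy cost evaluations this takes, and how many suffice for an ordinary generalized Nash equilibrium. The costs are bounded and convex in each player's own variables, the pseudo-gradient is Lipschitz, and the common strategy set is a known convex body. If the pseudo-gradient is monotone on that set, accuracy ε takes about ε⁻² evaluations for an ordinary equilibrium and ε⁻⁴ for a normalized one. Under the Minty condition, the numbers are ε⁻⁴ and ε⁻⁸. Centralized methods attain these bounds up to factors polynomial in the dimension, the aspect ratio of the set and log(1/ε). Matching lower bounds hold, up to logarithmic factors, for all randomized methods, with at most five players and dimension polylogarithmic in 1/ε.

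## 1. Introduction

In a GNEP, the choices of a player's rivals affect both that player's cost and the strategies that remain available; see [2] for a survey. We treat the jointly convex case. Player $v=1,\dots,N$ chooses $x^v\in\mathbb R^{n_v}$ to minimize $\theta_v(x^v,x^{-v})$, subject to $x=(x^v,x^{-v})\in X\subset\mathbb R^n$. The pseudo-gradient is $F=(\nabla_{x^v}\theta_v)_{v=1}^N$, and $\mathbb B$ denotes the Euclidean unit ball.

**Assumption 1.**
(a) The set $X$ is closed, convex and known, and $\rho\mathbb B\subseteq X\subseteq\mathbb B$ for some $\rho>0$.
(b) Each $\theta_v$ is continuously differentiable on $\mathbb R^n$ and convex in $x^v$.
(c) On $2\mathbb B$, we have $|\theta_v|\le1$ and $|F|\le 1$, and $F$ is 1-Lipschitz.

The Nikaido–Isoda function is
$$\Psi(x,y)=\sum_{v=1}^N\big[\theta_v(x)-\theta_v(y^v,x^{-v})\big].$$
For $x\in X$, consider the two gaps
$$W(x)=\max_v\max_{(y^v,x^{-v})\in X}\big[\theta_v(x)-\theta_v(y^v,x^{-v})\big],\qquad V(x)=\max_{y\in X}\Psi(x,y).$$

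**Definition 1.** A point $x\in X$ is an *ε-equilibrium* if $W(x)\le\varepsilon$, and a *normalized ε-equilibrium* if $V(x)\le\varepsilon$.

Clearly $0\le W\le V$. For $\varepsilon=0$, these are the generalized Nash equilibria and Rosen's normalized equilibria with equal weights [3].

Algorithms usually aim at the second notion because it has convenient reformulations. Von Heusinger and Kanzow [4] express it as the unconstrained minimization of a difference of two regularized Nikaido–Isoda gaps. The paper [1], which is our starting point, adjusts the two regularization parameters during descent. It proves convergence on bounded $X$ under a non-strict condition of monotonicity type, but gives no rate.

Both gaps are defined by cost values alone, whereas these descent methods work with derivatives. We ask how much information about the costs is needed to make each gap small, and whether normalization has a price.

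A *query* at $x\in2\mathbb B$ returns $\theta_1(x),\dots,\theta_N(x)$, each with independent standard Gaussian noise. A method makes adaptive, possibly randomized queries and then returns a point of $X$. Only queries are counted. The notation $\tilde O$ hides factors polynomial in $n$, $1/\rho$, $\log(1/\varepsilon)$ and $\log(1/\delta)$, where $\delta$ is the failure probability.

**Theorem 2.** *Let Assumption 1 hold, and let $a$ be given by the following table, whose row hypotheses are stated in Section 2.*

| | ε-equilibrium | normalized ε-equilibrium |
|---|---|---|
| $F$ monotone on $X$ | $a=2$ | $a=4$ |
| Minty condition on $X$ | $a=4$ | $a=8$ |

*(a) In each case, $\tilde O(\varepsilon^{-a})$ queries suffice with probability $1-\delta$. For ε-equilibria of monotone games, all queries can be made inside $X$.*

*(b) There is an absolute constant $C$ such that, for all small ε, any method with success probability $2/3$ needs at least $\varepsilon^{-a}/\log^C(1/\varepsilon)$ queries in the worst case. This holds already for $N\le5$, $\rho=1/20$ and $n\le\log^C(1/\varepsilon)$.*

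Thus all four exponents are optimal among methods with polynomial dependence on the dimension, and normalization squares the cost in both classes. We do not determine the exponents in a fixed dimension.

For one player, the exponent 2 is due to Agarwal et al. [5]; see also [6]. For games, payoff-based rates are known under strong monotonicity [7, 8], also with linear shared constraints [9]. For merely monotone games on product sets, [10] proves asymptotic convergence, and [11] obtains a $T^{-1/4}$ bound on a Bregman distance after $T$ rounds under a curvature condition. Bilinear games are treated in [12]. These works on games ask for decentralized play whose iterates converge, which our upper bounds do not provide. With exact values of $F$, Anagnostides et al. [13] solve Minty variational inequalities in time polynomial in $\log(1/\varepsilon)$. The separations in Theorem 2 are therefore caused by the inexact information.

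Section 2 states the two hypotheses and gives examples. Section 3 collects properties of the gaps and the subroutines that we need. Section 4 presents the methods and proves part (a), and Section 5 proves part (b).

## 2. Main Assumptions

**Assumption 2 (monotonicity).** $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in X$.

**Assumption 3 (Minty condition).** Some $x^*\in X$ satisfies $\langle F(x),x-x^*\rangle\ge0$ for all $x\in X$.

Assumption 2 implies Assumption 3, with $x^*$ any solution of the variational inequality for $F$ on $X$. Both are imposed on $X$ only. Our lower bounds make use of the freedom that this leaves outside $X$.

**Example 3.** The separable, quadratic and bilinear examples of [1] satisfy Assumption 2. The costs $\theta_v(x)=a_v(x^{-v})|x^v|^2$ with $a_v\ge0$ satisfy Assumption 3 with $x^*=0$, but need not give a monotone game.

**Example 4.** Disregarding Assumption 1 for a moment, let $\theta_1=\theta_2=x^1x^2$ and $X=\{(s,s):|s|\le1\}$. Then $F$ is monotone on $X$, and at $x=(s,s)$,
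$$W(x)=0,\qquad V(x)=2s^2+2|s|,\qquad \max_{w\in X}\langle F(w),x-w\rangle=s^2/2 .$$
So a violation of the Minty inequality controls $V$ only through its square root. We shall see that it controls $W$ almost linearly.

## 3. Properties of $V$ and $W$, and Subroutines

**Lemma 5.** *Let $x,y\in X$ and $w_t=x+t(y-x)$ for $0<t\le1$.*

*(a) We have $V(x)\le\max_{y'\in X}\langle F(x),x-y'\rangle$. If $\langle F(w_t),x-w_t\rangle\le\beta$, then $\langle F(x),x-y\rangle\le\beta/t+4t$.*

*(b) Suppose that $y$ differs from $x$ only in block $v$, and that $\langle F(w_t),x-w_t\rangle\le\beta$ for $t=2^{-1},\dots,2^{-I}$. Then $\theta_v(x)-\theta_v(y)\le I\beta+2^{1-I}$.*

*Proof.* Part (a) follows from the convexity of $\theta_v$ in $x^v$ and from $|F(w_t)-F(x)|\le 2t$. For (b), the function $h(t)=\theta_v(w_t)$ is convex and $h'\ge-2$. At the listed values, $h(2t)-h(t)\ge th'(t)\ge-\beta$. Add these inequalities to $h(2^{-I})-h(0)\ge-2^{1-I}$. ∎

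A *γ-estimate* of a vector is an approximation with error at most $\gamma\le1$. Each method below uses $\tilde O(1)$ estimates, so by a union bound we may assume that all are valid. A run that exceeds its query budget is stopped.

**Lemma 6.** *At any $x\in X$, a γ-estimate $\hat F(x)$ of $F(x)$ costs $\tilde O(\gamma^{-4})$ queries.*

*Proof.* Use forward differences with step $s=\gamma/\sqrt n$, and average repeated queries until each cost value has error at most $s^2/4$. Each coordinate of $F(x)$ then has error at most $s$. ∎

The next lemma is the center-of-gravity method with an accuracy certificate in the sense of [14].

**Lemma 7.** *Let $Z\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. There is a procedure that proposes points $z_i\in Z$, receives arbitrary vectors $g_i$ with $|g_i|\le B$, and after $O(d\log(2+BD/\nu))$ rounds finds convex weights $\pi_i$ such that*
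$$\sum_i\pi_i\langle g_i,z_i-z\rangle\le\nu\quad\text{for all }z\in Z.$$

*Proof.* Work in the affine hull of $Z$. Propose the centroid of the current body and keep the part where $\langle g_i,z_i-z\rangle\ge0$. If this function vanishes identically, we are done. Otherwise, by Grünbaum's inequality, at most a fraction $1-1/e$ of the volume remains.

Suppose that some $z\in Z$ has $\langle g_i,z_i-z\rangle>\nu$ for every $i$. Then $z+\tau(Z-z)$, with $\tau=\min\{1,\nu/(BD)\}$, survives all cuts. This is impossible after the stated number of rounds. The minimax theorem now gives the weights. ∎

We say that $z\in Z$ *solves $(G,\phi)$ on $Z$ with residual η* if, for some $e$ with $|e|\le\eta$,
$$\langle G(z)+e,z'-z\rangle+\phi(z')-\phi(z)\ge0\quad\text{for all }z'\in Z. \tag{1}$$
The following lemma adapts recursive regularization [15, 16].

**Lemma 8.** *Let $Z$ be as in Lemma 7. Let $G$ be monotone, $L$-Lipschitz and bounded by $L$ on $Z$, and let φ be known, convex and $L$-Lipschitz. Put $\ell=\log(2+L(1+D)/\gamma)$. Then $O(d\ell^2)$ γ-estimates of $G$ suffice to solve $(G,\phi)$ on $Z$ with residual $O(\ell\gamma)$.*

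*Proof.* Choose $z_0\in Z$. We construct points $z_j$ and put
$$r_j=2^{-j}D,\qquad \phi_j=\phi+\sum_{i=0}^j\frac{12\gamma}{r_i}|\cdot-z_i|^2,\qquad\phi_{-1}=\phi .$$
Let $z_j^*$ solve $(G,\phi_j)$ with residual zero. It exists by Brouwer's theorem, applied to a proximal-gradient map.

We maintain $|z_j-z_{j-1}^*|\le r_j$. Adding the inequalities (1) for $z_{j-1}^*$ and $z_j^*$, each tested at the other, gives $|z_j^*-z_j|\le|z_{j-1}^*-z_j|$. Hence $z_j^*\in Z_j:=Z\cap(z_j+r_j\mathbb B)$.

Apply Lemma 7 on $Z_j$ with $\nu=\gamma r_j$, answering a proposal $y$ by $\hat G(y)+\phi_j'(y)$, where the prime denotes a subgradient. Let $z_{j+1}$ be the weighted mean of the proposals. Monotonicity and strong convexity give
$$\langle G(y)+\phi_j'(y),y-z_j^*\rangle\ge\frac{12\gamma}{r_j}|y-z_j^*|^2 .$$
Therefore $(12\gamma/r_j)|z_{j+1}-z_j^*|^2\le3\gamma r_j$, which is the required bound.

On $Z_j$ we have $|y-z_i|\le2r_i$ for $i\le j$, so the added quadratics have total gradient at most $48(j+1)\gamma$. Each stage thus uses $O(d\ell)$ estimates. Stop at the first $J$ with $r_J\le\gamma/L$. Then $|z_J-z_J^*|\le\gamma/L$, and $z_J^*$ solves $(G,\phi)$ with some $e^*$ of norm $O(\ell\gamma)$.

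Let $\Pi$ be the proximal map of $\phi/L$ on $Z$, and return $z=\Pi(z_J-\hat G(z_J)/L)$. Since $z_J^*=\Pi(z_J^*-(G(z_J^*)+e^*)/L)$ and $\Pi$ is nonexpansive, $L|z-z_J|=O(\ell\gamma)$. Thus (1) holds with $e=\hat G(z_J)-G(z)+L(z-z_J)$, whose norm is $O(\ell\gamma)$. ∎

## 4. Methods for Solving the GNEP

### 4.1. Methods that estimate the pseudo-gradient

Variant (N) below is an inexact form of the extragradient cutting-plane method of [13]. Variant (G) looks for its cuts along unilateral deviations instead.

**Algorithm 9.** Run Lemma 7 on $X$ with $\nu=\gamma/2$, using γ-estimates of $F$. For each proposal $x$, form test points in one of two ways.

- **(N)** Let $y$ maximize $\langle\hat F(x),x-y\rangle$ over $X$. The test point is $x+\sqrt\gamma\,(y-x)$.
- **(G)** For each $v$, run Lemma 7 on $\{y\in X:y^{-v}=x^{-v}\}$ with $\nu=\gamma$ and answers $\hat F$. Let $y$ be the weighted mean of its proposals. The test points are $x+2^{-i}(y-x)$ for $1\le i\le I:=\lceil\log_2(1/\gamma)\rceil$.

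If some test point $w$ has $\langle\hat F(w),x-w\rangle\ge3\gamma$, answer $\hat F(w)$. Otherwise, return $x$.

**Theorem 10.** *Under Assumptions 1 and 3, and for suitable γ, variant (N) finds a normalized ε-equilibrium with $\tilde O(\varepsilon^{-8})$ queries. Variant (G) finds an ε-equilibrium with $\tilde O(\varepsilon^{-4})$ queries.*

*Proof.* Every answer satisfies
$$\langle\hat F(w),x-x^*\rangle\ge3\gamma+\langle F(w),w-x^*\rangle-2\gamma\ge\gamma .$$
By Lemma 7, the algorithm therefore returns a point within $O(n\log(1/\gamma))$ rounds. All test points of the returned $x$ satisfy $\langle F(w),x-w\rangle\le5\gamma$.

In (N), Lemma 5(a) gives $V(x)\le9\sqrt\gamma+4\gamma$, so we take $\gamma=(\varepsilon/13)^2$. In (G), convexity shows that each $y$ is a $3\gamma$-optimal response. Lemma 5(b) then gives $W(x)\le5\gamma(I+1)$, so $1/\gamma=\tilde O(1/\varepsilon)$ suffices. Lemma 6 gives both query bounds. ∎

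**Theorem 11.** *Under Assumptions 1 and 2, a normalized ε-equilibrium can be found with $\tilde O(\varepsilon^{-4})$ queries.*

*Proof.* By Lemmas 6 and 8, this many queries solve $(F,0)$ on $X$ with residual $\varepsilon/2$. Apply Lemma 5(a). ∎

### 4.2. A method that adapts the sampling region

To reach the exponent 2, we give up estimating $F$ accurately in all directions. Each player samples from an ellipsoid. Along a short axis the gradient is hard to measure, but we arrange that the player has correspondingly little to gain there.

Adaptive sampling covariances are familiar in convex bandits [6], and the log-determinant objective below is familiar in variational inference [17]. The difficulty in a game is that there are no sublevel sets to keep the ellipsoids from growing again and magnifying earlier errors. We prevent this by anchoring each iteration to a weighted mean of all earlier ones.

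In this subsection, all matrices are block diagonal, with one block per player. Their Frobenius and nuclear norms are written $|\cdot|$ and $\|\cdot\|_*$. The random vector ξ has independent blocks, each uniform on its unit ball.

A pair $(m,A)$ is *admissible* if $m+A\xi\in X$ for all values of ξ. Admissible pairs form a compact convex set, and their matrices have operator norm at most 1. Replacing $A$ by $AO$, with $O$ orthogonal, preserves admissibility and the law of $m+A\xi$.

**Algorithm 12.** Put $\kappa=3n^{3/2}/\rho$, and let $K$ be the least positive integer with $(4\kappa K+2)2^{-K}\le\varepsilon$. Put
$$\alpha_k=2^{-k},\qquad\Lambda=12K\kappa,\qquad\eta=\frac{\alpha_K}{8\Lambda},\qquad\lambda_{kj}=\frac{2^j}{2^{k+1}-1}\quad(0\le j\le k).$$
Start from $m_0=0$, $A_0=(\rho/\sqrt n)I$ and the function $\chi_0=0$.

*Iteration $k=0,\dots,K-1$.* Define
$$\|h\|_k=|A_k^{-1}h|,\quad\bar m_k=\sum_j\lambda_{kj}m_j,\quad\bar\chi_k=\sum_j\lambda_{kj}\chi_j,\quad\psi_k=\bar\chi_k+\eta\|\cdot-\bar m_k\|_k .$$
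Let $Z_k$ consist of the pairs $z=(u,S)$ such that $S=S^T\succeq I/\Lambda$ and $(m_k+A_ku,A_kS)$ is admissible. Write $x(z)=m_k+A_k(u+S\xi)$, and define $G_k$ and $\phi_k$ by
$$\langle G_k(z),(u',S')\rangle=\mathbb E\langle F(x(z)),A_k(u'+S'\xi)\rangle,$$
$$\phi_k(z)=\psi_k(m_k+A_ku)-\alpha_{k+1}\log\det S .$$
Find $(u,S)$ solving $(G_k,\phi_k)$ on $Z_k$ with residual η. Set $m_{k+1}=m_k+A_ku$, $A_{k+1}=A_kS$ and
$$\chi_{k+1}=\psi_k-\psi_k(m_{k+1})+\eta\|\cdot-m_{k+1}\|_k .$$

After the last iteration, return $m_K$.

By induction, $\chi_k$ is convex, vanishes at $m_k$, and satisfies
$$|\chi_k(m)-\chi_k(m')|\le2\eta\sum_{j<k}\|m-m'\|_j. \tag{2}$$

**Lemma 13.** *Under Assumptions 1 and 2, the following hold for $0\le k\le K$, where $x_k=m_k+A_k\xi$.*

*(a) If $P=P^T\succeq0$, the pair $(m,A_kP)$ is admissible, and $x=m+A_kP\xi$, then*
$$\mathbb E\langle F(x_k),x-x_k\rangle\ge\alpha_k\big(\tfrac12\operatorname{tr}P-\kappa\big)-\chi_k(m).$$

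*(b) $\bar\chi_k(\bar m_k)\le0$.*

*(c) $\sum_{j<k}\|A_j^{-1}A_k\|_*\le\Lambda$ and $\sum_{j\le k}\lambda_{kj}\|A_k^{-1}A_j\|_*\le\Lambda$.*

*Proof.* Statement (a) is unchanged if $A_k$ is replaced by $A_kO$: substitute $O\xi$ for ξ and $OPO^T$ for $P$. For $k=0$, its left side is at least $-2$ and $\operatorname{tr}P\le\kappa/3$, so it holds. Parts (b) and (c) are immediate for $k=0$.

Assume the lemma up to $k$. Write $\alpha=\alpha_{k+1}$ and $\tau=\lambda_{k+1,k+1}$, and let $(u,S)$ be the solution found in iteration $k$.

*Step 1: part (b).* The definitions give
$$\bar\chi_{k+1}=\bar\chi_k-\tau\bar\chi_k(m_{k+1})+\tau\eta\big(\|\cdot-\bar m_k\|_k+\|\cdot-m_{k+1}\|_k-\|m_{k+1}-\bar m_k\|_k\big).$$
The last bracket vanishes at $\bar m_{k+1}=(1-\tau)\bar m_k+\tau m_{k+1}$. By convexity, $\bar\chi_{k+1}(\bar m_{k+1})\le(1-\tau)\bar\chi_k(\bar m_k)\le0$.

*Step 2: an optimality inequality.* Let $P=P^T\succeq0$, let $(m,A_{k+1}P)$ be admissible, and put $x=m+A_{k+1}P\xi$. We claim that
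$$\mathbb E\langle F(x_{k+1}),x-x_{k+1}\rangle\ge\alpha(\operatorname{tr}P-n)-\chi_{k+1}(m)-2\eta|S(P-I)|, \tag{3}$$
provided that $P\succeq S^{-1}/2$ or $S\succ I/\Lambda$.

For small $t>0$, put
$$m(t)=m_{k+1}+t(m-m_{k+1}),\quad M_t=S(I+t(P-I)),\quad S_t=(M_tM_t^T)^{1/2}.$$
The pair $(m(t),A_kM_t)$ is admissible by convexity. So is $(m(t),A_kS_t)$, which differs from it by an orthogonal factor. Moreover, $S_t\succeq I/\Lambda$. Under the second proviso this follows from continuity. Under the first it follows from
$$S_t^2\succeq S^2+2tS(P-I)S\succeq(1-2t)S^2+tS\succeq I/\Lambda^2 .$$
Hence $z_t=(A_k^{-1}(m(t)-m_k),S_t)$ belongs to $Z_k$.

Consider
$$U(m',A')=\sum_v\mathbb E\,\theta_v\big((m'+A'\xi)^v,\,x_{k+1}^{-v}\big).$$
This function is convex. It is invariant under $A'\mapsto A'O$, because the blocks of ξ are independent. Its derivative at $(m_{k+1},A_{k+1})$ in the direction $(\dot m,\dot A)$ is $\mathbb E\langle F(x_{k+1}),\dot m+\dot A\xi\rangle$. Testing (1) at $z_t$ and using the convexity of $U$ and $\psi_k$, we obtain
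$$U(m(t),A_kM_t)-U(m_{k+1},A_{k+1})\ge\alpha\log\det(I+t(P-I))-t\chi_{k+1}(m)-\eta|S_t-S| .$$
The map $M\mapsto(MM^T)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm [18], so $|S_t-S|\le2t|S(P-I)|$. Dividing by $t$ and letting $t\downarrow0$ proves (3).

*Step 3: comparison with all earlier iterations.* For $j\le k$, polar decomposition gives $A_jO_j=A_{k+1}P_j$, with $O_j$ orthogonal and $P_j$ symmetric positive definite. In particular, $P_k=S^{-1}$. Put
$$x_j'=m_j+A_{k+1}P_j\xi,\qquad\bar P=\sum_j\lambda_{kj}P_j\succeq S^{-1}/2 .$$
Apply (a) at index $j$, with $A_jO_j$ in place of $A_j$, to $m=m_{k+1}$ and $P=P_j^{-1}$. Since $\alpha\le\lambda_{kj}\alpha_j\le2\alpha$, averaging gives
$$\sum_j\lambda_{kj}\,\mathbb E\langle F(x_j'),x_{k+1}-x_j'\rangle\ge\frac\alpha2\sum_j\operatorname{tr}P_j^{-1}-2\alpha K\kappa-\bar\chi_k(m_{k+1}). \tag{4}$$

Next apply (3) to $(\bar m_k,\bar P)$. By (b),
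$$\chi_{k+1}(\bar m_k)=\bar\chi_k(\bar m_k)-\bar\chi_k(m_{k+1})\le-\bar\chi_k(m_{k+1}).$$
Since $SP_j=A_k^{-1}A_jO_j$, part (c) gives $|S\bar P|\le\Lambda$. Thus
$$\sum_j\lambda_{kj}\,\mathbb E\langle F(x_{k+1}),x_j'-x_{k+1}\rangle\ge\alpha(\operatorname{tr}\bar P-n)+\bar\chi_k(m_{k+1})-2\eta(\Lambda+\operatorname{tr}S). \tag{5}$$

By monotonicity, the left sides of (4) and (5) have a nonpositive sum. The terms $\bar\chi_k(m_{k+1})$ cancel. Using $S=P_k^{-1}$ and $2\eta\Lambda\le\alpha/4$, we get
$$\frac14\sum_j\operatorname{tr}P_j^{-1}+\operatorname{tr}\bar P\le2K\kappa+n+\frac14\le\frac\Lambda4 . \tag{6}$$

*Step 4: parts (c) and (a).* We have $\operatorname{tr}P_j^{-1}=\|A_j^{-1}A_{k+1}\|_*$, and the second sum in (c) at index $k+1$ equals $(1-\tau)\operatorname{tr}\bar P+\tau n$. So (6) proves (c).

It also gives $\operatorname{tr}S\le\Lambda$ and $\operatorname{tr}S^{-1}\le\Lambda/2$. Hence $S\succ I/\Lambda$, and (3) holds without further restriction on $P$. Finally, $2\eta|S(P-I)|\le\frac\alpha4(\operatorname{tr}P+n)$ and $\frac54n\le\kappa$, which yields (a). ∎

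**Theorem 14.** *Under Assumptions 1 and 2, Algorithm 12 returns an ε-equilibrium. It can be implemented with $\tilde O(\varepsilon^{-2})$ queries, all in $X$.*

*Proof.* Let $d\ne0$ be supported on block $v$, with $m_K+d\in X$. Put
$$h(t)=\theta_v(m_K+td),\qquad l=\|d\|_K,\qquad a=A_K^{-1}d/l,\qquad\zeta=\langle a,\xi\rangle .$$
Then $|\zeta|\le1$, $\mathbb E\zeta=0$ and $\mathbb E[x_K\mid\zeta]=m_K+\zeta d/l$.

For $0<t\le1/2$ and $s\in\{0,t\}$, apply Lemma 13(a) with $m=m_K+td$ and $P=sl\,aa^T$. The resulting point $x=m_K+(t+s\zeta)d$ lies in $X$. By (2) and Lemma 13(c), $\chi_K(m)\le\alpha_Ktl/4$. Monotonicity now gives
$$\mathbb E\big[h'(t+s\zeta)\,(t+s\zeta-\zeta/l)\big]=\mathbb E\langle F(x),x-x_K\rangle\ge\alpha_K\Big(\frac{sl}2-\frac{tl}4-\kappa\Big).$$

If $tl\le1$, take $s=0$; the left side is then $th'(t)$. If $tl>1$, take $s=t$; the factor multiplying $h'$ is then nonnegative and has mean $t$. Since $h'$ is nondecreasing, both cases give $th'(2t)\ge-2\kappa\alpha_K$. Lemma 5(b), with $\beta=4\kappa\alpha_K$ and $I=K$, shows that $W(m_K)\le\varepsilon$.

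It remains to count queries. On $Z_k$, the map $G_k$ is monotone, 2-Lipschitz and bounded by 2. By (2) and Lemma 13(c), $\phi_k$ is $2\sqrt n\Lambda$-Lipschitz. The operator norm of $A_k^{-1}$ is at most $\Lambda^k\sqrt n/\rho$, so $\log(1+\operatorname{diam}Z_k)=\tilde O(1)$. Lemma 8 therefore carries out each iteration with $\tilde O(1)$ γ-estimates of $G_k$, where $1/\gamma=\tilde O(1/\varepsilon)$.

Regard $f=\theta_v(x(z))$ as a function of ξ. The two components of $G_k(z)$ in block $v$ are $S_v^{-1}\mathbb E\nabla_{\xi^v}f$ and the symmetric part of $S_v^{-1}\mathbb E[\nabla_{\xi^v}f\,(\xi^v)^T]$. Let $\mathbb E_v$ denote expectation when $\xi^v$ is instead uniform on the unit sphere. As in [19], the divergence theorem gives
$$\mathbb E\nabla_{\xi^v}f=n_v\mathbb E_v[f\xi^v],\qquad\mathbb E[\nabla_{\xi^v}f\,(\xi^v)^T]=n_v\mathbb E_v[f\,\xi^v(\xi^v)^T]-(\mathbb Ef)I .$$
These expressions involve only cost values in $X$. Since $|f|\le1$ and $S^{-1}\preceq\Lambda I$, sample averages give a γ-estimate with $\tilde O(\gamma^{-2})$ queries. ∎

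Theorems 10, 11 and 14 prove Theorem 2(a).

## 5. Lower Bounds

We first construct a monotone map whose zero is exponentially hard to find when each value is known only to lie in a given ball. We then build games whose costs reveal the ball easily, but reveal the position inside it only to second order.

The notation of Section 4 is no longer in force. Fix a smooth nonincreasing function φ with $\varphi=1$ on $(-\infty,1]$, $\varphi=0$ on $[2,\infty)$ and $|\varphi'|\le2$. The first construction combines hidden paths [20] and hidden directions [21] with the binary indexing of partial sums [22].

**Lemma 15.** *For every large $K$, there are numbers $p\le K^{O(1)}$, $K^2\le k\le p$ and $\mu\ge1/p$, random $C^1$ maps $H,g:\mathbb R^k\to\mathbb R^k$ and $r:\mathbb R^k\to(0,\infty)$, and a random set $\mathcal D\subset\mathbb R^k$ with the following properties.*

*(a) The maps $H,g,r$ are $p$-Lipschitz and bounded by $p$. The map $H$ is monotone, $|H-g|\le r$, and $\mu+\operatorname{Lip}H\le\sqrt\mu$.*

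*(b) $|\mu z+g(z)|\ge r(z)+1/p$ for $z\notin\mathcal D$.*

*(c) A method that makes fewer than $2^K$ exact evaluations of $(g,r)$ returns a point of $\mathcal D$ with probability at most $0.02$.*

*Proof.* Put
$$M=2^K,\quad h=4K,\quad\mu=h^{-2},\quad R=2h^3,\quad\sigma=\frac1{16h},\quad\tau=\frac{\sigma^2}{8R^2}.$$
Let $e_1,\dots,e_M$ be independent uniform unit vectors in $\mathbb R^k$, where $k=\lceil10K/\tau^2\rceil$. We use the spherical cap bound $\mathbb P(\langle e_i,z\rangle>t|z|)\le e^{-kt^2/2}$. With probability at least $0.99$, we have $|\langle e_i,e_j\rangle|\le\tau$ for all $i\ne j$. We condition on this event.

*A monotone path.* For $1\le i\le M$, let $I_i=\{i-2^a,\dots,i-1\}$, where $2^a$ is the largest power of 2 dividing $i$. The binary expansion of $j\in\{1,\dots,M\}$ partitions $\{0,\dots,j-1\}$ into at most $K$ sets $I_i$. Their indices form a set $E_j$ with $j\in E_j\subseteq\{1,\dots,j\}$. Also, $j$ lies in at most $K+1$ sets $I_i$, all with $i>j$. Define
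$$z_j=\sum_{i\in E_j}e_i,\qquad f_j=-e_j-3\sum_{i:\,j\in I_i}e_i .$$
In each vector, the absolute values of the coefficients sum to at most $h$.

For orthonormal $e_i$ and $j<l$, we would have
$$\langle f_j,z_j\rangle=\langle f_l,z_l\rangle=-1,\qquad\langle f_l,z_j\rangle=0,\qquad\langle f_j,z_l\rangle\le-3 .$$
The actual products differ from these by at most $h^2\tau\le1/4$. Thus $\langle f_j,z_j\rangle\le-3/4$, and the pairs $(z_j,f_j)$ form a monotone set.

By the Debrunner–Flor theorem [23] and Zorn's lemma, a monotone set with values in a compact convex set extends to an everywhere defined monotone map with values in that set. Let $H_0$ be such an extension with $|H_0|\le h$. Being monotone, it is continuous almost everywhere. Let $H$ be its convolution with a Gaussian of standard deviation $1/(16h\sqrt k)$ per coordinate.

Then $H$ is smooth, monotone, bounded by $h$, and $K^{O(1)}$-Lipschitz. It satisfies $\langle H(z)-f_j,z-z_j\rangle\ge-1/8$. Consequently,
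$$\langle H(z),z-z_j\rangle\ge\tfrac12\quad\text{whenever }\langle e_i,z\rangle\le2\sigma\text{ for all }i\ge j. \tag{7}$$

*The balls.* Put $s_0=0$ and
$$s_j(z)=\varphi(|z|/R)\prod_{i\ge j}\varphi(\langle e_i,z\rangle/\sigma),\qquad g(z)=8h^2\sum_{j=1}^M(s_j-s_{j-1})(z)\,(z-z_j),$$
$$r^2=|g|^2+2h^2-8h^2s_M,\qquad\mathcal D=\{z:|z|\le R,\ \langle e_M,z\rangle>\sigma\}.$$
The weights $s_j-s_{j-1}$ are nonnegative and sum to $s_M$. By (7), $\langle H,g\rangle\ge4h^2s_M$, so $r^2\ge|H-g|^2+h^2$. Since $\mu\langle z,z-z_j\rangle\ge-1/4$, we also have
$$|\mu z+g|^2-r^2\ge\mu^2|z|^2+4h^2s_M-2h^2 .$$
Outside $\mathcal D$, either $\mu|z|>2h$ or $s_M=1$, so the right side is at least $2h^2$. As $g$ and $r$ are bounded by $K^{O(1)}$, this proves (b).

Suppose that $|z|\le2R$ and that $m$ indices satisfy $\langle e_i,z\rangle>\sigma$. Then $m^2\sigma^2\le4R^2(m+m^2\tau)$, so $m\le1/\tau$. Only these indices contribute to the derivative of the product in $s_j$. For $j\ge2$, the weight $s_j-s_{j-1}$ and its gradient vanish unless $j-1$ is one of them. Hence $g$ and $r$ are $K^{O(1)}$-Lipschitz.

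Multiplying $\mu,H,g,r$ by a common inverse polynomial in $K$ ensures $\mu+\operatorname{Lip}H\le\sqrt\mu$. This gives (a) and preserves (b), for a suitable $p$.

*The query bound.* First ignore the conditioning, and let an evaluation return $(g,s_M)$, which determines $r$. Count the output as a final evaluation. Consider a modified oracle that, in evaluation $t\le M$, replaces all factors with $i\ge t$ in $s_j$ by 1. Its answer involves only $e_1,\dots,e_t$, so the $t$-th evaluation point is independent of $e_t,\dots,e_M$.

Except with probability $M^2e^{-k\tau}\le0.01$, there is no $t$ whose evaluation point $z$ has $|z|\le2R$ and $\langle e_i,z\rangle>\sigma$ for some $i\ge t$. In that case the two oracles agree throughout, and the output lies outside $\mathcal D$. Conditioning raises the exceptional probability to at most $0.02$. ∎

We now embed such data in a game. Let $0<\omega\le1$ and $\beta\ge16$. Let $G_0,J,c$ be $C^1$ vector fields and $r_0$ a $C^1$ function, all of a variable $b$, such that
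$$|J|\le\omega,\qquad|G_0+J-c|\le r_0\le\omega,\qquad|G_0(b)|+\omega\le3\ \text{ for }|b|\le2 .$$
The field $J$ is the part to be hidden. For $\varrho>0$, define the $C^1$ function
$$\Phi(d;G,c,\varrho)=\max_{|q-c|\le\varrho}\Big\{\langle q,d\rangle-\tfrac12|q-G|^2\Big\}=\langle G,d\rangle+\tfrac12|d|^2-\tfrac12\big(|G+d-c|-\varrho\big)_+^2 .$$
It is convex in $d$. Its gradient in $d$ is the projection of $G+d$ onto the ball $c+\varrho\mathbb B$, which is 1-Lipschitz in each argument.

Three players control vectors $a,b$ and a scalar $t$, respectively, subject to
$$X_0=\{(a,b,t):|b|\le2,\ |a-b|\le t\le1\}.$$
With $d=a-b$, $\tilde t=(t^2+\omega^4)^{1/2}$ and $G=G_0(b)+\varphi(|t|/\omega)J(b)$, their costs are
$$\theta_1=\Phi\big(d;G,c(b),r_0(b)+2\tilde t\big),\qquad\theta_2=\Phi(d;0,0,\tilde t),\qquad\theta_3=\beta(t+t^2). \tag{8}$$

**Lemma 16.** *The game (8) has the following properties, where $x=(a,b,t)\in X_0$ in (a)–(c).*

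*(a) $F(x)=(G+d,\,-d,\,\beta(1+2t))$.*

*(b) If $|b^*|\le2$ and $x^*=(b^*,b^*,0)$, then $\langle F(x),x-x^*\rangle\ge\langle G_0(b)+J(b),b-b^*\rangle$.*

*(c) $V(x)\ge\max_{|b'|\le2}\{\langle c(b),b-b'\rangle-r_0(b)|b-b'|\}-13\omega^2$.*

*(d) Replacing $J$ by zero in (8) changes only $\theta_1$, and by at most $41\omega^2$ at any point, feasible or not.*

*Proof.* On $X_0$ we have $|G-G_0-J|\le t$ and $|G|\le3$. Hence $|G+d-c|\le r_0+2t$ and $|d|\le\tilde t$. Both projections act as the identity, which proves (a).

By (a), $\langle F(x),x-x^*\rangle\ge\langle G,b-b^*\rangle-3t+\beta t$. Replacing $G$ by $G_0+J$ costs at most $4t$, which proves (b).

For (c), evaluate $\Psi(x,y)$ at $y=(b',b',0)$. We have $\theta_1(x)\ge-3t$ and $\theta_2(x)\ge0$, while
$$\theta_1(b',b,t)\le\langle c,b'-b\rangle+r_0|b'-b|+8\tilde t,\qquad\theta_2(a,b',t)\le5\tilde t .$$
The third player contributes at least $16t$, and $\tilde t\le t+\omega^2$.

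For (d), nothing changes when $|t|\ge2\omega$. Otherwise, the ball defining $\theta_1$ has radius at most $7\omega$, and both $G$ and $G_0$ lie within $2\omega$ of its center. In both maximizations, the subtracted term therefore lies in $[0,\frac12(9\omega)^2]$. ∎

*Proof of Theorem 2(b).* For the exponent 2, take one player on $[-1,1]$ with cost $\pm2\varepsilon x$. An ε-equilibrium determines the sign, and testing the sign requires $\Omega(\varepsilon^{-2})$ Gaussian observations.

For the other cases, apply Lemma 15 with $K=\lceil9\log_2(1/\varepsilon)\rceil$, and take $\beta=16p$. Let $Q$ be a polynomial in $K$, to be fixed below. Write $g_\lambda(z)=\lambda g(z/\lambda)$, and define $H_\lambda$ and $r_\lambda$ in the same way.

If $\lambda\le\mu/(4p)$, $|z|\le2$ and $z/\lambda\notin\mathcal D$, then
$$\max_{|z'|\le2}\big\{\langle\mu z+g_\lambda(z),z-z'\rangle-r_\lambda(z)|z-z'|\big\}\ge\lambda/p. \tag{9}$$
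Indeed, if $|z|\le1$, take a unit step against $\mu z+g_\lambda(z)$ and use Lemma 15(b). If $|z|>1$, take $z'=0$.

Let $u^*\in\mathbb R^k$ be a further independent uniform unit vector, and put $\chi(u)=\varphi(2\langle u,u^*\rangle)$. Then
$$2-\langle u,u^*\rangle\ge\chi(u)\quad\text{for }|u|\le2. \tag{10}$$

*Game I: monotone, normalized equilibria.* In (8), write $b=z\in\mathbb R^k$ and take
$$\lambda=Q\varepsilon,\quad\omega=p\lambda,\quad G_0=\mu z,\quad J=H_\lambda,\quad c=\mu z+g_\lambda,\quad r_0=r_\lambda .$$
The map $G$ is μ-strongly monotone and $\sqrt\mu$-Lipschitz in $b$, and 2-Lipschitz in $t$. For differences between two points of $X_0$, Lemma 16(a) gives
$$\langle\Delta F,\Delta x\rangle\ge\tfrac12\big(\mu|\Delta b|^2+|\Delta d|^2\big)-2|\Delta t|\big(|\Delta b|+|\Delta d|\big)+2\beta|\Delta t|^2\ge0 .$$
So Assumption 2 holds. By Lemma 16(c) and (9), for small ε we have $V\ge\lambda/(2p)$ unless $z/\lambda\in\mathcal D$.

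*Game II: Minty, normalized equilibria.* Write $b=(z,u)\in\mathbb R^{2k}$ and take
$$\lambda=Q\varepsilon,\quad\omega=p^3\lambda^2,\quad G_0=c=(\mu z+\chi(u)g_\lambda(z),\,0),\quad J=(0,-\omega u^*),\quad r_0=\omega .$$
For $b^*=(0,2u^*)$, inequality (10) gives
$$\langle G_0+J,b-b^*\rangle\ge\mu|z|^2-\chi(u)p\lambda|z|+\omega\chi(u)\ge0 .$$
So Assumption 3 holds by Lemma 16(b). If $\chi(u)=1$ and $z/\lambda\notin\mathcal D$, then Lemma 16(c) with $b'=(z',0)$ and (9) give, for small ε,
$$V\ge\lambda/p-4\omega-13\omega^2\ge\lambda/(2p).$$

*Game III: Minty, ordinary equilibria.* Write $b=u\in\mathbb R^k$ and take
$$\lambda=\mu/p,\quad\omega=Q\varepsilon,\quad G_0=c=0,\quad J=-\omega u^*,\quad r_0=\omega .$$
Add players 4 and 5, who choose $y$ and $z$, respectively, in the unit ball of $\mathbb R^k$. With $w=\mu z+\chi(u)g_\lambda(z)$, their costs are
$$\theta_4=\omega\big(\tfrac12|y-z|^2+\langle w,y\rangle\big),\qquad\theta_5=\tfrac\omega2|y-z|^2 .$$
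Take $b^*=2u^*$ and $y^*=z^*=0$. By Lemma 16(b) and (10), the first three players contribute at least $\omega\chi(u)$ to the Minty inequality. Since $|g_\lambda|\le\mu\le1$, the other two contribute
$$\omega\big(|y-z|^2+\mu\langle y,z\rangle+\chi(u)\langle g_\lambda(z),y\rangle\big)\ge-\omega\chi(u).$$
So Assumption 3 holds.

The responses $z-w$ for player 4 and $y$ for player 5 are feasible. They gain $\frac\omega2|y-z+w|^2$ and $\frac\omega2|y-z|^2$, respectively. Hence $W\ge\omega|w|^2/8$. By Lemma 15(b), this is at least $\omega\lambda^2/(8p^2)$ if $\chi(u)=1$ and $z/\lambda\notin\mathcal D$.

*Scaling.* Consider the point with $t=1/2$ and all other variables zero. Each feasible set contains the ball of radius $1/5$ about this point and lies in the ball of radius 4. On the ball of radius 8, the costs, $F$ and the Lipschitz constant of $F$ are bounded by a polynomial in $K$. For small ε, this polynomial does not depend on $Q$.

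Translate, shrink the variables by a factor of 4, and divide all costs by one such polynomial. Assumption 1 then holds with $\rho=1/20$, and Assumptions 2 and 3 are preserved. Fix $Q$ so large that the three gap bounds still exceed ε. A successful output must then satisfy
$$z/\lambda\in\mathcal D\qquad\text{or, in Games II and III,}\qquad\chi(u)\ne1. \tag{11}$$

*Indistinguishability.* Consider a method that makes
$$T\le\min\{2^K-1,\ (400\omega^2)^{-2}\}$$
queries. First run it with $J$ replaced by 0 and χ by 1. Each query can then be answered with one evaluation of $(g,r)$. By Lemma 15(c), the output has $z/\lambda\in\mathcal D$ with probability at most $0.02$.

This run is independent of $u^*$, and all its points have $|u|\le8$. Thus, except with probability $2^Ke^{-k/512}\le0.01$, all its queries and its output have $\chi(u)=1$. After χ is restored, the event (11) therefore has probability at most $0.03$.

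Finally, restore $J$. For each fixed value of the random data, Lemma 16(d) and the chain rule bound the Kullback–Leibler divergence between the two runs by $T(41\omega^2)^2/2$. By Pinsker's inequality, the probability of (11) grows by less than $0.06$. The average success probability is below $0.09$, so some fixed game defeats the method.

Up to powers of $K$, the quantity $\omega^{-4}$ equals $\varepsilon^{-4}$, $\varepsilon^{-8}$ and $\varepsilon^{-4}$ in Games I, II and III, respectively. Since $2^K\ge\varepsilon^{-9}$, the three lower bounds follow. ∎
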